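# Parametrically Identifying do-Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-Shapley value attributes an outcome to $d$ features by averaging over $2^d$ interventions. Witter et al. (2026) showed that it is non-parametrically identifiable once the $d$ single-feature effects are, and they recommend parametric assumptions or instruments when this test fails. We ask whether the test remains valid after that advice is taken. We show that it does, and that it then certifies the entire model. Consider any class of models whose equations are increasing in a scalar noise and may have linear terms added to them, under arbitrary assumptions on the confounding. If the $d$ single-feature effects on the outcome are identifiable, globally or generically, then so is every counterfactual distribution of the features and the outcome. For polynomial models with additive noise, the do-Shapley values are identifiable exactly when all coefficients are. There it suffices to check the means of coalitions no larger than the interaction order, and this size is sharp. Our only graphical restriction is that no auxiliary variable is an effect of the features or the outcome. Without it, the test fails even for linear Gaussian models.

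## 1 Introduction

A causal explanation is useful only if the data determine it. When two Structural Causal Models (SCMs) fit the data equally well but explain an outcome differently, more samples cannot settle the disagreement.

For an outcome $Y$, features $[d]$ and an instance $x$, let $\nu(S)=\mathbb E[Y\mid \mathrm{do}(X_S=x_S)]$. The do-Shapley values (Heskes et al., 2020; Jung et al., 2022) are

$$
\phi_i=\sum_{S\subseteq[d]\setminus\{i\}}p_{|S|}\,[\nu(S\cup\{i\})-\nu(S)],\qquad p_\ell=\frac1d\binom{d-1}{\ell}^{-1}.
$$

Write $P_S(Y)$ for the laws of $Y$ under the interventions on $S$. Witter et al. (2026) proved that every $P_S(Y)$ is non-parametrically identifiable as soon as the $d$ effects $P_{\{j\}}(Y)$ are. We call this the *singleton test*. Their proof follows the recursion of the ID algorithm (Shpitser and Pearl, 2006).

One confounded edge is enough to fail the test. The usual remedy, which they also suggest, is to assume linearity, additive noise or monotonicity, and to add instruments. The ID algorithm is then no longer complete, and for most such classes nothing replaces it. This raises our question:

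*Once the model class is restricted, does identifying the $d$ singleton effects still identify the do-Shapley values?*

There is reason to expect that it does not. In a linear model the singleton effects are $d$ numbers, while the do-Shapley values depend on up to $d(d+1)/2$ coefficients. The former certainly do not determine the latter.

Yet *identifiability* of the former does force identifiability of the latter. Take the graph with edges $1\to2\to Y$ and $1\to Y$. Suppose two linear models fit the same data and have the same total effects on $Y$, but $\lambda_{12}\ne\lambda'_{12}$. Add $t$ to $\lambda_{2Y}$ in both. This replaces $Y$ by $Y+tX_2$, so the models still fit the same data as each other. But their total effects of $X_1$ now differ by $t(\lambda_{12}-\lambda'_{12})$. We show that an ambiguity can always be exposed by such a change, provided that the change is made late enough in the causal order.

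We make three contributions.

**1. The Singleton Test in Restricted Classes.** The test is valid in every rank-preserving class that is closed under adding linear terms, and passing it identifies all counterfactuals (Theorem 3.1). The noise assumptions are arbitrary, the data may include experiments, and no identification algorithm for the class is needed.

**2. An Exact Criterion from Means.** In polynomial models with additive noise and interaction order $k$, three things are equivalent: identifying the do-Shapley values, identifying $\nu(S)$ for $|S|\le k$, and identifying every coefficient (Theorem 4.1). The bound $k$ is sharp. We deduce a complete graphical criterion for global identifiability (Corollary 4.3).

**3. The Limit of the Test.** We construct a linear Gaussian model, with auxiliary variables downstream of the features, in which all singleton effects are generically identifiable and the do-Shapley values are not (Theorem 5.1).

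In Section 6, we determine which smaller families of checks suffice.

### 1.1 Additional Related Work

The theorem of Witter et al. (2026) is the closest result. It concerns the unrestricted class and observational data. It neither implies ours nor follows from it.

Identification in restricted classes has been studied one class at a time. For linear models, there is a complete criterion for global identifiability (Drton et al., 2011), sufficient criteria for generic identifiability (Foygel et al., 2012; Hochsprung et al., 2026), and a complete criterion for direct effects under non-Gaussian noise (Tramontano et al., 2024). Nonlinear results typically treat particular designs (Newey and Powell, 2003; Chernozhukov and Hansen, 2005). That a monotone equation is determined by its quantiles is classical (Matzkin, 2003; see also Nasr-Esfahany et al., 2023), and Lemma 3.2 is a form of this fact. Yao and Evans (2022) study when the effect of changing one linear coefficient is identifiable. We use such changes as a proof device.

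A different line of work *computes* joint effects from single-variable ones (Hyttinen et al., 2012; Nandy et al., 2017; Saengkyongam and Silva, 2020; Kekić et al., 2025). It uses the effects of each intervention on the other features as well as on $Y$. Our hypothesis concerns $Y$ alone, and no intervention needs to have been performed. To our knowledge, the resulting implication is new even for linear Gaussian models.

## 2 Reformulating Identifiability

In this section, we locate the last place in the causal order at which two indistinguishable models disagree.

Let $G$ be a directed acyclic graph on $V$. The *features* $[d]$ are the proper ancestors of $Y$. Together with $Y$ they form the *core*. All other nodes are *auxiliary*. Except in Section 5, we assume:

> **(A)** No auxiliary node has a parent in the core.

Witter et al. (2026) have no auxiliary nodes, so (A) holds in their setting. It also permits ordinary instruments, which are ancestors of $Y$, and proxies that are related to the core only through hidden causes. We fix a topological order with the auxiliary nodes first and $Y$ last.

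**Definition 2.1 (Rank-preserving model).** An SCM $X_v=f_v(X_{\mathrm{pa}(v)},\varepsilon_v)$ is *rank-preserving* if each $f_v$ is continuous, each $f_v(x,\cdot)$ is an increasing bijection of $\mathbb R$, and the law of $\varepsilon$ has full support in $\mathbb R^V$.

The coordinates of $\varepsilon$ may be dependent, which is how confounding enters. We write $g_v(x,\cdot)$ for the inverse of $f_v(x,\cdot)$. It is jointly continuous. Under any intervention, the map from the remaining noises to the remaining variables is therefore a homeomorphism.

**Definition 2.2 (Tilt).** Let $\lambda$ assign a real number to each core edge. The *tilt* $M^\lambda$ of a model $M$ adds $\sum_{w\in\mathrm{pa}(v)}\lambda_{wv}x_w$ to each core equation $f_v$ and keeps the noise law. A tilt is *after $u$* if it changes only equations of nodes later than $u$. A class is *tilt-closed* if it contains all tilts of its members.

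Linear, additive-noise, location-scale and general rank-preserving classes are tilt-closed. They remain so under any restriction on the noise law alone, such as independences, Gaussianity, non-Gaussianity, equal variances or a factor structure.

The *data* are the joint laws of $X_V$ under a fixed family of hard interventions that includes the empty one. Two members of a class $\mathcal M$ are *twins* if they produce the same data. A query is *identifiable at $M$* if it takes the same value at every twin of $M$. Queries such as $P_S(Y)$, $\nu(S)$ and the vector $\phi$ are always understood for all $x$.

A query is *globally* identifiable if it is identifiable at every $M\in\mathcal M$. For the *generic* notion, fix any family $(M_\theta)$ in $\mathcal M$ indexed by a $\sigma$-finite measure space. We require identifiability at $M_\theta^\lambda$ for almost every $(\theta,\lambda)$, with Lebesgue measure on $\lambda$. Twins still range over all of $\mathcal M$. For linear Gaussian models, taking $\theta$ to be the noise covariance and the auxiliary coefficients gives the usual almost-everywhere notion.

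**Definition 2.3 (Pivot).** For models $M,M'$, let

$$
\psi_v(x,e)=g'_v\big(x,f_v(x,e)\big),\qquad x\in\mathbb R^{\mathrm{pa}(v)}.
$$

A core edge $u\to v$ is *discordant* if $\psi_v$ depends on $x_u$. The *pivot* of the pair is the last node that is the tail of a discordant edge.

Suppose twins have no discordant edge. Then $f_v(x,e)=f'_v(x,\psi_v(e))$ on the core. Since the observational laws agree, the vector $(\psi_v(\varepsilon_v))_v$ has the law of $(\varepsilon'_v)_v$ on the core. The two models thus differ there only by a relabeling of each noise, and all interventional and counterfactual laws of the core agree. We say that *the core is identifiable at $M$* if no twin of $M$ has a discordant edge.

Our main tool is that twins remain twins when both are tilted after their pivot.

**Lemma 2.4.** *If $M,M'$ are twins with pivot $u$, and $\lambda$ is a tilt after $u$, then $M^\lambda,M'^\lambda$ are twins.*

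*Proof.* Fix an intervention on a set $Z$. Let $F$ and $F'$ be the solution maps of the two models under it. The two laws agree exactly when $\Psi=F'^{-1}\circ F$ carries the law of $\varepsilon_{V\setminus Z}$ to that of $\varepsilon'_{V\setminus Z}$. The coordinates of this map are

$$
\Psi(e)_v=\psi_v\big(F(e)_{\mathrm{pa}(v)},e_v\big).
$$

Adding the same function of the parents to $f_v$ and $f'_v$ leaves $\psi_v$ unchanged. Moreover, every $\psi_v$ depends only on variables up to $u$. For core nodes this is the definition of the pivot, and for auxiliary nodes it follows from (A). A tilt after $u$ does not change those coordinates of $F$. Hence it does not change $\Psi$. ∎

It therefore suffices to find tilts that make a disagreement visible.

**Lemma 2.5.** *Let $\mathcal M$ be tilt-closed and let $Q$ be a query. Suppose that, whenever $M$ has a twin $M'$ with pivot $u$, we have $Q(M^\lambda)\ne Q(M'^\lambda)$ for a nonempty open set of tilts after $u$. If $Q$ is globally (generically) identifiable, then so is the core. For the generic statement, the supposition is needed only for almost every $M$.*

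*Proof.* The global statement is immediate from Lemma 2.4. For the generic one, let $N$ be a measurable null set containing every $(\theta,\lambda)$ at which $Q$ is not identifiable. Fix $u$ and write $\lambda=(\lambda^-,\lambda^+)$, where $\lambda^+$ is the part after $u$. By Tonelli's theorem, the pairs $(\theta,\lambda^-)$ over which the section of $N$ has positive measure form a null set $C_u$.

Suppose $M_\theta^\lambda$ satisfies the supposition and has a twin with pivot $u$. By Lemma 2.4, the section of $N$ over $(\theta,\lambda^-)$ contains a nonempty open set. Thus $(\theta,\lambda^-)\in C_u$. A union over the finitely many $u$ completes the proof. ∎

## 3 Identifying the Model from Singletons

A coalition $S$ *cuts* the core edge $u\to v$ if $u\in S$ and some directed path from $v$ to $Y$ avoids $S$. In the language of Witter et al. (2026), $u$ lies in the basis of $S$ and $v$ lies outside its closure. By acyclicity, $\{u\}$ cuts every core edge that leaves $u$.

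**Theorem 3.1.** *Let $\mathcal M$ be a tilt-closed class of rank-preserving models. Let $\mathcal T$ be a family of coalitions that cuts every core edge, such as the $d$ singletons. The following are equivalent, both globally and generically:*

1. *$P_S(Y)$ is identifiable for every $S\in\mathcal T$.*
2. *$P_S(Y)$ is identifiable for every $S\subseteq[d]$.*
3. *The core is identifiable.*

*In that case the do-Shapley values are identifiable whenever they exist.*

We use one fact about monotone maps, proved in Appendix A.

**Lemma 3.2.** *Let $(W,\varepsilon)$ have full support in $\mathbb R^m\times\mathbb R$, with $m\ge0$. Let $\chi_0,\chi_1$ be continuous and strictly increasing in their last argument. If $(W,\chi_0(W,\varepsilon))$ and $(W,\chi_1(W,\varepsilon))$ have the same law, then $\chi_0=\chi_1$.*

*Proof of Theorem 3.1.* We have already seen that (3) implies (2), and (2) implies (1). To show that (1) implies (3), we verify the supposition of Lemma 2.5.

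Let $M,M'$ be twins with pivot $u$. Choose a discordant edge $u\to v$, a coalition $S\in\mathcal T$ that cuts it, and a directed path $\Pi$ from $v$ to $Y$ that avoids $S$. For fixed $x_S$, the law of $Y$ is weakly continuous in the tilt. So the tilts after $u$ for which $P_S(Y)$ differs between the two models form an open set. Suppose that it is empty.

*Step 1: from $Y$ back to $v$.* Let $b\in\Pi$. Suppose that $X_b$ has the same law in $M^\lambda$ and $M'^\lambda$ under $\mathrm{do}(x_S)$, for all $x_S$ and all $\lambda$ after $u$. This holds for $b=Y$.

Since $b$ is later than $u$, we may add any vector $t$ to the tilt on the edges into $b$. Since $b\notin S$, this replaces $X_b$ by $X_b+\langle t,X_{\mathrm{pa}(b)}\rangle$ and leaves the parents unchanged. Hence the two characteristic functions of $(X_b,X_{\mathrm{pa}(b)})$ agree at all points $(s,st)$. These points are dense, so the two joint laws agree. This is the device of Cramér and Wold (1936).

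In particular, the supposition passes to the predecessor of $b$ on $\Pi$. Continuing to $v$ and setting $\lambda=0$, we find that $(X_v,X_{\mathrm{pa}(v)})$ has the same law in $M$ and $M'$ under every $\mathrm{do}(x_S)$.

*Step 2: the edge is not discordant.* Let $R$ be the set of parents of $v$ that precede $u$, and let $W=X_{R\setminus S}$. By Step 1, the pair

$$
\big(W,\ g'_v(X_{\mathrm{pa}(v)},X_v)\big)
$$

has the same law in both models. In $M'$ it equals $(W,\varepsilon'_v)$, which does not depend on the intervention value $x_u$. In $M$, because $\psi_v$ ignores variables later than $u$, it equals

$$
\big(W,\ \psi_v(x_{R\cap S},W,x_u,\varepsilon_v)\big).
$$

Here $(W,\varepsilon_v)$ does not depend on $x_u$. It has full support, because the non-intervened variables before $u$ are a homeomorphic image of their noises. Apply Lemma 3.2 to two values of $x_u$, with the rest of $x_S$ fixed. It shows that $\psi_v$ does not depend on $x_u$, a contradiction. ∎

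The theorem holds for any fixed family of experiments. The non-parametric test does not extend in this way: singleton experiments reveal every $P_{\{j\}}(Y)$, but they need not identify joint effects (Saengkyongam and Silva, 2020).

**Neither hypothesis on the class can be dropped.** Let $U_1,U_2,\eta$ be independent standard normals. Set $X_1=U_1$, $X_2=U_2$ and

$$
Y=\lambda_1X_1+\lambda_2X_2+\theta(X_1-U_1)(X_2-U_2)+\eta .
$$

This class is tilt-closed but not rank-preserving. Neither the observational law nor the singleton effects involve $\theta$, but $\phi_1=\lambda_1x_1+\theta x_1x_2/2$.

Next, take linear models on $i\to a\to Y$ and $i\to b\to Y$ with unrestricted centered Gaussian noise. Impose $\lambda_{aY}=\lambda_{bY}=1$ and $\lambda_{ia}=-\lambda_{ib}$. This class is rank-preserving but not tilt-closed. The total effects of $i,a,b$ are always $0,1,1$, while $\phi_a=x_a-\lambda_{ia}x_i/2$ is not identifiable.

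## 4 Identifying do-Shapley Values from Means

Theorem 3.1 concerns laws, whereas $\nu$ and $\phi$ involve only means. In this section, we ask what the means alone certify.

A *polynomial class* assigns to each core node $v$ a finite set $\mathcal A_v$ of nonconstant monomials in its parents, containing $x_w$ for every parent $w$. The core equations are

$$
X_v=\hat f_v(X_{\mathrm{pa}(v)})+\varepsilon_v,\qquad \hat f_v\in\operatorname{span}\mathcal A_v .
$$

All coefficients are free. The noise law and the auxiliary equations range over an arbitrary set that does not depend on the coefficients, subject to Definition 2.1 and finite moments of all orders. The *interaction order* $k$ is the largest number of distinct variables in a monomial. A *linear class* has only the monomials $x_w$.

In this section a tilt may add any element of $\operatorname{span}\mathcal A_v$, and genericity refers to Lebesgue measure on all core coefficients. The proofs of Lemmas 2.4 and 2.5 are unchanged. We now have $\psi_v(x,e)=e+h_v(x)$ with $h_v=\hat f_v-\hat f'_v$. So the core is identifiable exactly when its coefficients are.

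**Theorem 4.1.** *In a polynomial class of interaction order $k$, the following are equivalent, both globally and generically:*

1. *The do-Shapley values are identifiable.*
2. *$\nu(S)$ is identifiable whenever $|S|\le k$.*
3. *Every core coefficient is identifiable.*

*For each $k\ge2$, there is such a class in which $\nu(S)$ is globally identifiable for all $|S|<k$, and the do-Shapley values are identifiable nowhere.*

For $k=1$, every criterion for identifying all coefficients of a linear class thus becomes a criterion for its do-Shapley values. The equivalence also rules out any cancellation of ambiguities in the Shapley average.

Write $\mathbb E_S$ for expectation in $M$ under $\mathrm{do}(x_S)$. We defer the proof of the next lemma to Appendix A.

**Lemma 4.2.** *Let $M,M'$ have pivot $u$, let $u\to v$ be discordant, and let $\Pi$ be a directed path from $v$ to $Y$. Let $L=\sum_Sc_S\,\nu(S)$ for constants $c_S$. If $L(M^\lambda)=L(M'^\lambda)$ for all $x$ and all tilts after $u$, then*

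$$
\sum_{S\cap\Pi=\emptyset}c_S\,\mathbb E_S[h_v(X)]\quad\text{is constant in }x. \tag{1}
$$

*Proof of Theorem 4.1.* Identifying the core gives both other statements. For the converses, take twins with pivot $u$, and choose $v$ and $\Pi$ as in Lemma 4.2.

Order monomials lexicographically, comparing the exponents of later variables first. Let $x^\alpha$ be the leading monomial of $h_v$, with coefficient $\kappa\ne0$, and let $J$ be the set of its variables. The polynomial $h_v$ involves $x_u$ and no later variable. Hence $u\in J$, $|J|\le k$ and $J\cap\Pi=\emptyset$.

Consider $\mathbb E_S[X^\beta]$, which is a polynomial in $x$. It equals $x^\beta$ if $S$ contains all variables of $x^\beta$. Otherwise, let $j$ be the last such variable outside $S$. Then

$$
\mathbb E_S[X^\beta]=\Big(\prod_{w>j}x_w^{\beta_w}\Big)\,\mathbb E_S\Big[\prod_{w\le j}X_w^{\beta_w}\Big].
$$

The last factor depends only on intervention values before $j$. So every monomial of this expression is smaller than $x^\beta$. It follows that the coefficient of $x^\alpha$ in (1) is

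$$
\kappa\sum_{S\supseteq J,\ S\cap\Pi=\emptyset}c_S .
$$

For $L=\nu(J)$ the sum is $1$. For $L=\phi_u$ it is positive, because $S=J$ occurs in it and every $S$ in it contains $u$, so that $c_S=p_{|S|-1}>0$. In both cases (1) fails, and $L$ differs for some tilt after $u$. By continuity it differs on an open set of tilts, and Lemma 2.5 applies.

For sharpness, let $X_1,\dots,X_k,\eta$ be independent standard normals, and let

$$
Y=\sum_j\lambda_jX_j+\lambda_0\prod_jX_j+\varepsilon_Y,\qquad \varepsilon_Y=\theta\prod_j\varepsilon_j+\eta ,
$$

where $\varepsilon_j=X_j$ are the feature noises. Observational data determine exactly $\lambda_1,\dots,\lambda_k$ and $\lambda_0+\theta$. For $|S|<k$ we have $\nu(S)=\sum_{j\in S}\lambda_jx_j$. However, $\phi_j=\lambda_jx_j+\lambda_0x_1\cdots x_k/k$. ∎

In this example, Theorem 3.1 shows that some singleton *law* is not identifiable, although every singleton *mean* is.

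**A graphical criterion.** Suppose that $G$ also has bidirected edges, that there are no auxiliary nodes, and that the data are observational. Let $\mathcal R(G)$ contain the rank-preserving models with finite interventional means in which $\varepsilon_A\perp\varepsilon_B$ whenever no bidirected edge joins the disjoint sets $A$ and $B$. Let $\mathcal L(G)$ be its centered linear Gaussian subclass.

The graph is *arid* (Shpitser et al., 2018) if there is no set $C$ of at least two nodes that is connected by bidirected edges within $C$ and in which all nodes but one have a child in $C$. Drton et al. (2011, Theorem 2) prove that the parameters of $\mathcal L(G)$ are globally identifiable exactly when $G$ is arid.

**Corollary 4.3.** *Let $\mathcal L(G)\subseteq\mathcal M\subseteq\mathcal R(G)$. The do-Shapley values are globally identifiable in $\mathcal M$ if and only if every $\nu(\{j\})$ is, and this holds if and only if $G$ is arid.*

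The proof is in Appendix A. Rank preservation is a real gain over the non-parametric setting. The graph $1\to2\to Y\leftarrow3$ with $1\leftrightarrow3\leftrightarrow2$ is arid, although it contains a hedge for $P_{\{1\}}(Y)$. For global identifiability, adding linearity and Gaussianity gains nothing further.

## 5 Downstream Auxiliary Variables

Non-ancestors of $Y$ can be discarded in non-parametric identification. In linear models they can carry information about the core, so one may wish to keep them even when they violate (A). The singleton test can then give a false certificate.

**Theorem 5.1.** *There is an acyclic mixed graph with four features and thirteen auxiliary nodes whose linear Gaussian class has the following property. At almost every parameter, all $P_{\{j\}}(Y)$ are identifiable from observational data, and the do-Shapley values are not.*

The construction is in Appendix B. It has two paths $i\to a\to Y$ and $i\to b\to Y$. The auxiliary variables identify the sum $\lambda_{ia}\lambda_{aY}+\lambda_{ib}\lambda_{bY}$ without identifying either term. No constraint is placed on the parameters beyond the missing edges.

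Checking pairs repairs the test in every linear class. Let $\tau_{ij}$ be the total effect of $i$ on $j$, with $\tau_{ii}=1$. For $i<j$, the coefficient of $x_i$ in $\nu(\{i,j\})$ is $\tau_{iY}-\tau_{ij}\tau_{jY}$. Generically $\tau_{jY}\neq0$, so singletons and pairs determine the matrix $\tau$ on the core. They therefore determine the coefficient matrix $I-\tau^{-1}$. Thus, for generic identifiability in linear classes, the coalition size that must be checked is one under (A) and exactly two without it.

## 6 Generalizations

**Fewer checks.** Theorem 3.1 often needs far fewer than $d$ coalitions. Suppose that every feature is a parent of $Y$. Number the core $0,1,\dots,d$ in reverse topological order, and let $S_\ell$ contain the features whose $\ell$th binary digit is $1$. The tail of an edge has a larger number than its head, so some $S_\ell$ contains the tail and not the head. Hence $\lceil\log_2(d+1)\rceil$ checks suffice. The cutting condition, which resembles the pair condition of Hyttinen et al. (2012), is also necessary.

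**Proposition 6.1.** *If $\mathcal T$ fails to cut some core edge, there is a linear Gaussian class on $G$ in which $P_S(Y)$ is globally identifiable for all $S\in\mathcal T$, but the do-Shapley values are not.*

For generic identifiability in linear classes, some singletons can be skipped.

**Proposition 6.2.** *For $J\subseteq[d]$, the following are equivalent:*

1. *In every linear class on $G$, generic identifiability of $\nu(\{j\})$ for all $j\in J$ implies generic identifiability of the do-Shapley values.*
2. *For every core node $v$, there are $|\mathrm{pa}(v)|$ vertex-disjoint directed paths from $J$ to $\mathrm{pa}(v)$, where paths of length zero are allowed.*

On a chain, a single check suffices. The same kind of path condition governs the identification of dynamical networks (Hendrickx et al., 2019). Both propositions are proved in Appendix A.

**Small tilts.** Assumptions such as positive coefficients survive only small tilts. The global form of Theorem 3.1 still holds if each model in $\mathcal M$ satisfies three conditions:

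- All its sufficiently small tilts lie in $\mathcal M$.
- Its equations grow at most linearly.
- $\mathbb E\,e^{\delta\|\varepsilon\|}<\infty$ for some $\delta>0$.

To see this, run Step 1 with $\lambda$ in a small open box around $0$. The points $(s,st)$ still cover a nonempty open set. The characteristic functions are now real analytic, so they agree everywhere. Step 2 is unchanged.

**Other values.** The proof of Theorem 4.1 uses only that the weights $p_\ell$ are positive. It therefore also covers Banzhaf and beta Shapley values.

## Conclusion

The singleton test survives a broad family of parametric assumptions, and there it certifies the whole core. This also has a cost: in polynomial models, an identifiable do-Shapley explanation requires every coefficient to be identifiable. Our argument needs noises that can be recovered from the observed variables. It leaves open the case of discrete models with hidden variables of bounded cardinality.

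## A Delayed Proofs

Observational twins can be placed on one probability space with the same $X$, by setting $\varepsilon'_v=g'_v(X_{\mathrm{pa}(v)},X_v)$. We use this coupling below without further comment.

*Proof of Lemma 3.2.* Suppose, without loss of generality, that $\chi_0(w,e)<c<\chi_1(w,e)$. By continuity, these inequalities hold on a neighborhood $O\times(e-\delta,e+\delta)$. On $\{W\in O\}$, monotonicity gives

$$
\chi_1(W,\varepsilon)\le c\ \Longrightarrow\ \varepsilon\le e-\delta\ \Longrightarrow\ \chi_0(W,\varepsilon)\le c.
$$

So the event $\{W\in O,\chi_0\le c\}$ contains $\{W\in O,\chi_1\le c\}$. Their difference contains $\{W\in O,|\varepsilon-e|<\delta\}$, which has positive probability. The two laws therefore differ. ∎

*Proof of Lemma 4.2.* Let $\Pi=(v_0,\dots,v_m)$, with $v_0=v$ and $v_m=Y$. Write $\Delta_S(Z)$ for the difference between the means of $Z$ in $M^\lambda$ and $M'^\lambda$ under $\mathrm{do}(x_S)$. We claim that, for all $x$ and all tilts after $u$,

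$$
\sum_{S\cap\{v_j,\dots,v_m\}=\emptyset}c_S\,\Delta_S(X_{v_j})=0. \tag{2}
$$

For $j=m$ this is the hypothesis. Given (2) for some $j\ge1$, differentiate in the tilt coefficient of $x_{v_{j-1}}$ in the equation of $v_j$. Since $v_j\notin S$, each $\Delta_S(X_{v_j})$ becomes $\Delta_S(X_{v_{j-1}})$. The terms with $v_{j-1}\in S$ vanish, because both means then equal $x_{v_{j-1}}$. This gives (2) for $j-1$.

Now take $j=0$ and differentiate in the tilt coefficients of the equation of $v$. We obtain $\sum_{S\cap\Pi=\emptyset}c_S\,\Delta_S(g(X))=0$ for every $g\in\operatorname{span}\mathcal A_v$. At $\lambda=0$,

$$
\Delta_S(X_v)=\mathbb E_S[h_v(X)]+\Delta_S\big(\hat f'_v(X)\big)+\mathbb E\varepsilon_v-\mathbb E\varepsilon'_v .
$$

Multiply by $c_S$ and sum over the $S$ that avoid $\Pi$. The left side vanishes by (2). The second term on the right vanishes by taking $g=\hat f'_v$. The last two terms do not depend on $x$, so (1) follows. ∎

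*Proof of Corollary 4.3.* If $G$ is not arid, the theorem of Drton et al. (2011) gives twins in $\mathcal L(G)$ with different coefficients. By Theorem 4.1 with $k=1$, neither the do-Shapley values nor the list of singleton means is globally identifiable in $\mathcal L(G)$. The same then holds in $\mathcal M$.

Conversely, suppose that twins in $\mathcal R(G)$ have a discordant edge. We show that $G$ is not arid. (For models with positive densities, one could also use the ID algorithm and conditional quantiles here.)

Let $v$ be the first head of a discordant edge. For $w<v$, the noise $\varepsilon'_w$ is a homeomorphic image of $\varepsilon_w$. Expressing the parents of $v$ through their noises gives $\varepsilon'_v=\chi(\varepsilon_{<v},\varepsilon_v)$, where $\chi$ is continuous and strictly increasing in its last argument. Let $C$ consist of $v$ and all $w<v$ on whose noise $\chi$ depends. Discordance gives $|C|\ge2$.

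Suppose that some $w\in C\setminus\{v\}$ has no child in $C$. Vary $x_w$ while fixing the other variables before $v$. The residual of $w$ sweeps out $\mathbb R$, and the only other residuals before $v$ that change belong to children of $w$, which are outside $C$. Meanwhile $\psi_v$ does not change, since $w$ is not a parent of $v$. So $\chi$ does not depend on the noise of $w$, a contradiction.

Finally, let $D$ be the bidirected component of $v$ within $C$. Put $B=C\setminus D$ and $W=\varepsilon_{D\setminus\{v\}}$. The independences of the two models show that $\varepsilon_B$ is independent of $(W,\varepsilon_v)$ and also of $(W,\varepsilon'_v)$. Hence the law of $(W,\chi(W,b,\varepsilon_v))$ is the same for almost every value $b$ of $\varepsilon_B$. By continuity and full support, it is the same for all $b$. Lemma 3.2 shows that $\chi$ does not depend on $b$, so $B=\emptyset$. Thus $C$ witnesses that $G$ is not arid. ∎

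*Proof of Proposition 6.1.* Let $u\to v$ be uncut. Take observational data and centered linear Gaussian models in which only $\varepsilon_u$ and $\varepsilon_v$ may be correlated. Every equation except that of $v$ is identified by regression on the parents.

For twins, $\varepsilon'_v-\varepsilon_v=h_v(X)$ is a combination of noises other than $\varepsilon_v$. It is uncorrelated with every $\varepsilon_w$ for $w\notin\{u,v\}$, so it equals $t\varepsilon_u$ for some $t$. Hence $h_v(x)=t\,(x_u-\hat f_u(x))$.

If $u\notin S$, then $h_v(X)=t\varepsilon_u$ still holds under $\mathrm{do}(x_S)$, and the twins produce the same variables. If $S$ meets every directed path from $v$ to $Y$, the equation of $v$ does not affect $Y$. Each $S\in\mathcal T$ falls under one of these cases, so $P_S(Y)$ is identifiable.

Now take independent standard noises. Put coefficient $1$ along one path $u\to v\to\cdots\to Y$ with $\ell$ features, and $0$ elsewhere. Then $\phi_u=x_u/\ell$. The twin with $\lambda'_{uv}=0$ and $\varepsilon'_v=\varepsilon_v+\varepsilon_u$ has $\phi_u=0$. ∎

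*Proof of Proposition 6.2.* Let $T_v=(\tau_{jw})_{j\in J,\,w\in\mathrm{pa}(v)}$. By the lemma of Lindström (1973), a minor of $\tau$ is a nonzero polynomial in the coefficients exactly when its row set is joined to its column set by vertex-disjoint directed paths. So $T_v$ has full column rank almost everywhere if the stated paths exist, and nowhere otherwise. We identify a linear function $h$ of the parents with its coefficient vector.

Assume the path condition, and let every $T_v$ have full column rank at $M$. For a twin with pivot $u$ and discordant edge $u\to v$, choose $j\in J$ with $(T_vh_v)_j\ne0$. Since $h_v$ involves only variables up to $u$, we have $j\le u$. So $j$ lies on no path from $v$ to $Y$. The function $\mathbb E_{\{j\}}[h_v(X)]$ has nonzero slope $(T_vh_v)_j$, so (1) fails for $L=\nu(\{j\})$. Lemmas 4.2 and 2.5 now show that the core is generically identifiable.

Conversely, suppose that the path condition fails at $v$. Take observational data and centered Gaussian noise. Allow correlations only between $\varepsilon_v$ and the noises of proper ancestors of $v$ outside $J$. All other equations are again identified by regression. Replacing $\varepsilon_v$ by $\varepsilon_v+h(X)$ yields a twin exactly when $\operatorname{Cov}(h(X),\varepsilon_j)=0$ for the proper ancestors $j\in J$ of $v$, that is, when $T_vh=0$. Nonzero solutions exist at every parameter. They change $\tau_{jY}$ by $-\tau_{vY}(T_vh)_j=0$ for each $j\in J$. So these singleton means are identifiable and the core is not. Theorem 4.1 completes the proof. ∎

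## B A Failure of the Singleton Test

We prove Theorem 5.1. The core has features $i,j,a,b$ and edges

$$
i\to j,\quad i\to a,\quad i\to b,\quad j\to Y,\quad a\to Y,\quad b\to Y .
$$

The auxiliary nodes are $s,q,c$, together with $z_1,\dots,z_5$ for each $z\in\{a,b\}$. Their incoming edges are

$$
s\to q,\quad a\to c,\quad b\to c,\quad q\to z_1,\quad j\to z_2,\quad s\to z_3,\quad Y\to z_4,\quad s\to z_5 .
$$

The noise is centered Gaussian with a positive definite covariance $(\omega_{vw})$. Every pair of nodes has a bidirected edge except the following, for which $\omega_{vw}=0$. Here $z$ ranges over $\{a,b\}$.

- **(Z1)** $(i,j)$, $(s,q)$, and $(Y,w)$ for each feature $w$.
- **(Z2)** $(q,i)$, $(q,j)$, and $(s,w)$ for each core node $w$.
- **(Z3)** $(z_1,j)$ and $(z_2,q)$; $(z_3,w)$ for each core node $w\ne j$; and $(z_5,w)$ for each core node $w\ne z$.
- **(Z4)** $(z,z_1)$, $(z_1,z_2)$, $(z_2,z_3)$, $(z_3,z_4)$, $(z_4,z_5)$, $(z_5,c)$, and $(c,q)$.

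Write $\mu=\lambda_{ij}$, $\gamma=\lambda_{jY}$, $\rho=\lambda_{sq}$ and $\beta_z=\lambda_{zY}$. We assume that all coefficients and all unconstrained covariances are nonzero, which excludes a null set.

A twin is a choice of coefficients whose residuals $\varepsilon'$ satisfy (Z1)–(Z4). Positive definiteness is automatic. By (Z1), the equations of $j$, $q$ and $Y$ are regressions on their parents, so they do not change. The nodes $i$ and $s$ have no parents. The remaining residuals take the form

$$
\varepsilon'_z=\varepsilon_z+t_0^zX_i,\qquad
\varepsilon'_{z_k}=\varepsilon_{z_k}+t_k^zX_{\mathrm{pa}(z_k)},\qquad
\varepsilon'_c=\varepsilon_c+r_aX_a+r_bX_b .
$$

Conditions (Z1)–(Z3) hold for all values of these unknowns. To check this, note the following:

- Each core residual $\varepsilon'_w$ lies in the span of $\varepsilon_w$ and $\varepsilon_i$, and $\varepsilon_Y$ is uncorrelated with all feature noises.
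- The noises $\varepsilon_s$, $\varepsilon_{z_3}$ and $\varepsilon_{z_5}$ are uncorrelated with $\varepsilon_i$, and $X_s=\varepsilon_s$ is uncorrelated with the whole core.
- The pair $(\varepsilon_s,\varepsilon_q)$ is uncorrelated with the pair $(\varepsilon_i,\varepsilon_j)$.

The same facts remove every quadratic term from (Z4). Dropping the superscript $z$, the first six conditions of (Z4) read

$$
\begin{aligned}
t_0\,\omega_{iz_1}+t_1\,\omega_{qz}&=0, &\qquad t_1\,\rho\,\omega_{sz_2}+t_2\,\mu\,\omega_{iz_1}&=0,\\
t_2\,\omega_{jz_3}+t_3\,\omega_{sz_2}&=0, &\qquad t_3\,\omega_{sz_4}+t_4\,\gamma\,\omega_{jz_3}&=0,\\
t_4\,\beta_z\,\omega_{zz_5}+t_5\,\omega_{sz_4}&=0, &\qquad t_5\,\omega_{sc}+r_z\,\omega_{zz_5}&=0 .
\end{aligned}
$$

For each $t_0$ they have a unique solution, in which

$$
t_2=\frac{\rho\,\omega_{sz_2}}{\mu\,\omega_{qz}}\,t_0,\qquad
t_4=\frac{\rho\,\omega_{sz_4}}{\gamma\mu\,\omega_{qz}}\,t_0,\qquad
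r_z=\frac{\rho\,\omega_{sc}}{\gamma\mu}\cdot\frac{\beta_z}{\omega_{qz}}\,t_0 .
$$

The last condition, for the pair $(c,q)$, is $r_a\omega_{qa}+r_b\omega_{qb}=0$. It is therefore equivalent to

$$
\beta_at_0^a+\beta_bt_0^b=0 .
$$

So the twins form a line, along which $\lambda'_{iz}=\lambda_{iz}-t_0^z$. The total effects of $j,a,b,i$ on $Y$ are

$$
\gamma,\qquad \beta_a,\qquad \beta_b,\qquad \mu\gamma+\lambda_{ia}\beta_a+\lambda_{ib}\beta_b ,
$$

and all four are constant on this line. In a linear model, the outcome under $\mathrm{do}(x_w)$ is $Y+\tau_{wY}(x_w-X_w)$, where $X_w$ and $Y$ take their observational values. Hence every $P_{\{w\}}(Y)$ is identifiable.

On the other hand, the marginal contribution of $a$ is $\beta_a(x_a-\lambda_{ia}x_i)$ when $i$ is in the coalition, and $\beta_ax_a$ otherwise. Thus

$$
\phi_a=\beta_a\Big(x_a-\tfrac12\lambda_{ia}x_i\Big).
$$

Whenever $x_i\neq0$, this takes every real value along the line of twins. ∎
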